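# Exact Conditions on the Hold for Krasovskii-passivity-based Sampled-data Output Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which holds allow Krasovskii-passivity-based output consensus to be carried out digitally. The plants are unknown and strictly Krasovskii passive, dissipate quadratically in the output rate, settle uniformly under constant inputs, and have a unique consensus input. Sampling is periodic, and the hold is any causal linear time-invariant device whose step response is bounded and settles in finite time. We prove that one causal controller can achieve global consensus for all such plants if and only if this step response has a square-integrable derivative. With the zero-order hold, every controller, even a nonlinear or adaptive one, fails on some input-affine plant of the class. We also find the exact gain margin of sampled integral control over the class. It is positive precisely when the hold in addition reproduces ramps, and linear interpolation is its unique maximizer. Finally, we classify the pairs of a hold and a linear sampler that preserve the passivity inequality for every plant. All results concern the actual continuous-time plant.

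## I. Introduction

Krasovskii passivity [1], or $\delta$-passivity [2], is passivity with the rate of the input in place of the input. Its appeal is that it can replace a model. If a plant is strictly passive from $\dot u$ to $\dot y$, then, under a rank condition, an integral controller of any gain drives the outputs to consensus along bounded trajectories [3].

Kawano, Moreschini, and Cucuzzella [4] began the sampled-data theory. They defined Krasovskii passivity in discrete time, verified it for implicit midpoint models of linear port-Hamiltonian systems (PHSs) and converter networks, and asked whether every Krasovskii passive system keeps the property under a suitable discretization. Their guarantees concern a numerical model. Their midpoint controllers also use future samples and must be shifted in time before implementation. This leaves a basic question open: *does Krasovskii passivity still suffice when a causal digital controller acts on the actual plant?* We show that the answer depends on the hold, and we determine how.

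*Literature review:* Ordinary passivity survives a zero-order hold if the output is averaged [5], [6]. The negative imaginary property survives it with ideal sampling [7]. Applied to the input $\dot u$, the latter fact gives (6) below. Emulation theory retains dissipation inequalities approximately, for a given plant and fast sampling [8], [9].

The energy leaked by a sampled spring was computed by Colgate and Schenkel [10]; see also [11] and the integral quadratic constraints in [12], [13]. For linear interpolation, our gain bound is their damping condition in other variables. Sampled low-gain integral control [14] and square-summable step sizes [15] are classical.

Limits of sampled feedback under Lipschitz-type uncertainty are studied in [16], and converse passivity theorems in [17]. Our counterexamples use the energy tanks of robotics [18], and ramp reproduction is a Strang–Fix condition [19]. To our knowledge, no earlier work characterizes the holds under which Krasovskii passivity is preserved or suffices for control.

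*Contributions:* We work with a class $\mathcal K(c)$ of strictly Krasovskii passive plants that dissipate at least $c|\dot y|^2$, settle uniformly, and have a unique consensus input (Definition 2.2). The continuous-time integral controller converges globally on this class for every gain. For periodic sampling and a linear hold with a bounded, finitely settling step response $\psi$, we prove the following.

- A causal controller achieving consensus on all of $\mathcal K(c)$ exists if and only if $\psi'\in L^2$ (Theorem 4.1). This is our main result.
- For the zero-order hold, no such controller exists even for the input-affine plants whose storage has a known constant Hessian in $u$ (Theorem 4.2).
- The gain margin of integral control over $\mathcal K(c)$ is given by one number $\mu(\psi)$. We determine when it is finite and which hold minimizes it (Theorems 5.1 and 5.2).
- A hold and a linear sampler preserve Krasovskii passivity for all plants if and only if $\psi'$ is the sampler convolved with a unit pulse (Theorem 3.2). Under a zero-order hold, any input sequence that is not eventually constant is compatible with any output sequence (Theorem 3.3).

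The negative results are statements about the class. The offending plant may depend on the controller and on the sampling period.

*Organization:* Section II gives the motivation and the setting. Sections III, IV, and V treat preservation of passivity, existence of controllers, and integral control. Section VI contains examples, and Section VII concludes. The proofs are in the Appendices.

*Notation:* We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. For a bounded open interval $I$, $H^1(I)$ consists of the absolutely continuous functions with derivative in $L^2(I)$, and $H^1_{\rm loc}$ is its local version. Functions equal almost everywhere are identified. We set $\Delta_\delta a_k:=(a_{k+1}-a_k)/\delta$.

A nonzero matrix $E$ with $m$ rows is fixed. We put $L:=EE^\top$, and denote by $\lambda$ its largest eigenvalue, by $\nu$ a corresponding unit eigenvector, and by $L^+$ its pseudoinverse.

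## II. Motivation and Problem Setting

### A. Motivation

Consider a capacitor charged through a nonlinear resistor:
$$\dot x=\varphi(u-x),\qquad y=x,\qquad \varphi(s)=s+s^3 .$$
The function $S=(u-x)^2/2+(u-x)^4/4$ satisfies $\dot S=-\dot y^2+\dot u\dot y$.

The midpoint model is $\Delta_\delta x_k=\varphi(s_k)$, where $y_k=(x_k+x_{k+1})/2$ and $s_k=u_k-y_k$. Choose the input so that $s_k$ cycles through $0,1,2$. Then $\Delta_\delta y_k$ cycles through $1,6,5$, and over each cycle
$$\sum_k\Delta_\delta u_k\,\Delta_\delta y_k=62-3/\delta .$$
For $\delta<3/62$, no nonnegative storage function exists for this supply. Thus the midpoint rule can destroy Krasovskii passivity at all small sampling periods.

Exact sampling has its own difficulty. A jump of $u$ changes the storage by an amount that depends on the instantaneous output rate, which samples of $y$ do not reveal. This suggests studying how the input moves between its discrete values.

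### B. Plants

Consider
$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, and $f,h$ are of class $C^1$. Unknown constant disturbances are included in $f$ and $h$. We regard $\dot y=(\partial h/\partial x)f$ as a function of $(x,u)$.

**Definition 2.1** ([3], [4]). The plant (1) is *strictly Krasovskii passive* if there are a $C^1$ function $S\ge0$ and a continuous function $W\ge0$ of $(x,u)$ such that $W=0$ implies $f=0$, and
$$\frac{\partial S}{\partial x}f+\frac{\partial S}{\partial u}v\le -W+v^\top\dot y\qquad\text{for all }x,u,v.\tag{2}$$

The control goal is $E^\top y(t)\to0$. This is output consensus when $E$ is the incidence matrix of a connected graph, and regulation when $E=I_m$. We call it consensus in all cases.

**Definition 2.2.** For $c>0$, the class $\mathcal K(c)$ consists of the strictly Krasovskii passive plants, of any order, with the following properties.

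- **(K1)** $W\ge c|\dot y|^2$, and $W\ge\alpha(S)$ for some continuous positive definite $\alpha$.
- **(K2)** There is a continuous map $\bar x$ with $f(\bar x(u),u)=0$ and $S(\bar x(u),u)=0$. With $g:=h\circ\bar x$,
$$|x-\bar x(u)|+|h(x)-g(u)|\le\beta(S(x,u))$$
for some continuous nondecreasing $\beta$ with $\beta(0)=0$.
- **(K3)** Exactly one $u^*\in\operatorname{im}E$ satisfies $E^\top g(u^*)=0$.

The functions $\alpha$ and $\beta$ depend on the plant. These conditions take the place of the compact invariant set assumed in [3], [4]. On this class, the controller $\dot u=-\gamma Ly$, $u(0)=0$, achieves consensus globally for every $\gamma>0$ (Appendix II).

### C. Holds and Controllers

Fix a sampling period $\delta>0$.

**Definition 2.3.** A *hold* is a bounded measurable function $\psi:\mathbb R\to\mathbb R$ with $\psi(s)=0$ for $s<0$ and $\psi(s)=1$ for $s\ge N$, for some integer $N\ge1$. It converts a sequence with $u_0=0$ into
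$$u(t)=\sum_{k\ge0}d_k\,\psi(t/\delta-k),\qquad d_k:=u_{k+1}-u_k.\tag{3}$$
The hold has *finite slew energy* if $\psi\in H^1_{\rm loc}(\mathbb R)$.

The zero-order hold is the unit step. The *ramp hold* has $\psi(s)=s$ on $[0,1]$ and $N=1$. It moves the input linearly from $u_k$ to $u_{k+1}$ during one period.

**Definition 2.4.** A *causal controller* is a sequence of arbitrary maps
$$d_k=\Phi_k\big(y(0),y(\delta),\dots,y(k\delta)\big).$$
It *achieves consensus* for a plant if, from every initial state, the solution of (1) and (3) exists for all $t\ge0$ and $E^\top y(t)\to0$.

No continuity, time invariance, or bound on memory is imposed.

## III. Krasovskii Passivity of the Sampled Plant

In Definition 3.1 and Theorem 3.2 we allow general linear samplers
$$y_k=\int y((k+s)\delta)\,q(ds),$$
where $q$ is a finite signed measure with compact support and total mass one. We set $y(t):=y(0)$ for $t<0$.

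The discrete supply of [4] is $(\Delta_\delta u_k)^\top\Delta_\delta y_k$. Whatever the storage function, a dissipation inequality for this supply forces its sum over a cycle to be nonnegative. We take this weak consequence as the definition.

**Definition 3.1.** The pair $(\psi,q)$ *preserves Krasovskii passivity* if the following holds for every strictly Krasovskii passive plant. Whenever $u_k$ has an integer period $K$ and $x(t)$ has period $K\delta$, the discrete supply has a nonnegative sum over each sufficiently late period.

**Theorem 3.2.** Let $\chi(s):=q((s-1,s])$. The pair $(\psi,q)$ preserves Krasovskii passivity if and only if
$$\psi(s)=\int_{-\infty}^s\chi(\tau)\,d\tau.\tag{4}$$
If (4) holds, every solution on $[0,\infty)$ of a strictly Krasovskii passive plant with finitely many $d_k\ne0$ satisfies
$$\delta\sum_{k\ge0}(\Delta_\delta u_k)^\top\Delta_\delta y_k\ \ge\ \int_0^\infty W\,dt-S(x(0),0).\tag{5}$$
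If (4) fails, then for each $c>0$ an input-affine plant in $\mathcal K(c)$ violates Definition 3.1.

*Proof:* See Appendix III-A.

The right side of (4) is continuous, so no sampler matches the zero-order hold. Ideal sampling matches only the ramp hold. For that pair, integrating (2) gives
$$\Delta_\delta S(x(k\delta),u_k)\le-\frac1\delta\int_{k\delta}^{(k+1)\delta}W\,dt+(\Delta_\delta u_k)^\top\Delta_\delta y_k.\tag{6}$$
For exactly sampled models with a linearly sampled output, this answers the question of [4]: universal preservation is possible, but never with the zero-order hold.

With rough inputs, much more than one inequality is lost.

**Theorem 3.3.** Let $c>0$, and let $u:[0,\infty)\to\mathbb R^m$ be measurable and locally bounded, with $u\notin H^1_{\rm loc}(\tau,\infty)$ for every $\tau\ge0$. Take any times $0\le t_0<t_1<\cdots$ tending to infinity and any vectors $y_k\in\mathbb R^m$. There are a smooth plant in $\mathcal K(c)$ and an initial state whose response to $u$ exists for all $t\ge0$ and satisfies $y(t_k)=y_k$ for all $k$.

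*Proof:* See Appendix III-B.

Thus, under a zero-order hold whose value keeps changing, membership in $\mathcal K(c)$ places no restriction on the output samples of a trajectory. This remains true if the output is sampled faster than the input is updated.

## IV. Existence of Sampled-data Output Consensus Controllers

A controller need not rely on a preserved passivity inequality. It could lower its gain, pause, or try to identify the plant. Our main result covers all such strategies.

**Theorem 4.1.** Let $c,\delta>0$. A causal controller achieving consensus for every plant in $\mathcal K(c)$ exists if and only if the hold has finite slew energy. More precisely:

**(a)** If the hold has finite slew energy, the controller
$$d_k=-\frac{L\,y(k\delta)}{(k+1)\big(1+|E^\top y(k\delta)|\big)}\tag{7}$$
achieves consensus for every plant in $\mathcal K(c)$, and $(x(t),u(t))\to(\bar x(u^*),u^*)$.

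**(b)** Otherwise, for every causal controller, some smooth plant in $\mathcal K(c)$ has a closed-loop solution on $[0,\infty)$ with $E^\top y(k\delta)\not\to0$.

*Proof:* See Appendix IV-A.

The controller (7) uses no knowledge of $c$, $\delta$, or $\psi$. Its normalization is centralized, and its purpose is to establish existence. A distributed controller follows in Section V.

The proof of (b) uses plants for which $\partial^2S/\partial u^2$ is unbounded. For the zero-order hold this feature is unnecessary.

**Theorem 4.2.** Let $c,\delta,\ell>0$, and use the zero-order hold. For every causal controller, some smooth input-affine plant in $\mathcal K(c)$ with $\partial^2S/\partial u^2=I_m/\ell$ has a closed-loop solution on $[0,\infty)$ with $E^\top y(k\delta)\not\to0$.

*Proof:* See Appendix IV-B.

In circuit terms, knowing the port inductance $\ell$ and the resistance $c$ does not help. The plant collects storage at the input jumps and spends it to disturb later samples. Its internal state is unbounded along the offending solution, although the continuous-time integral controller drives the same plant to consensus from every initial state.

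## V. Sampled-data Integral Control

### A. Main Results

The causal counterpart of $\dot u=-\gamma Ly$ is
$$d_k=-\gamma\delta L\,y(k\delta),\qquad\gamma>0.\tag{8}$$
It is distributed when $L$ is a graph Laplacian. Define
$$\mu(\psi):=\sup_{0\ne w\in C_c^\infty(\mathbb R)}\frac{1}{\|\dot w\|^2}\int_{\mathbb R}\ddot w(t)\sum_{k\in\mathbb Z}w(k)\psi(t-k)\,dt.\tag{9}$$

**Theorem 5.1.** The number $\mu(\psi)$ is finite if and only if the hold has finite slew energy and reproduces ramps, that is,
$$\sum_{k\in\mathbb Z}\psi'(s-k)=1\quad\text{for almost all }s.\tag{10}$$
Moreover, $\mu(\psi)\ge1/2$, with equality if and only if $\psi$ is the ramp hold.

*Proof:* See Appendix V-A.

**Theorem 5.2.** Let $c,\delta,\gamma>0$.

**(a)** If $\gamma\delta\lambda\mu(\psi)<c$, then (8) achieves consensus for every plant in $\mathcal K(c)$, and $(x(t),u(t))\to(\bar x(u^*),u^*)$.

**(b)** If $\gamma\delta\lambda\mu(\psi)>c$, some smooth input-affine plant in $\mathcal K(c)$ has a periodic closed-loop solution with $E^\top y(k\delta)\not\to0$.

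*Proof:* See Appendix V-B.

When $\mu(\psi)=\infty$, part (b) applies to every positive gain. Its counterexamples are bounded. We make no claim in the case of equality.

### B. Illustration by Linear Port-Hamiltonian Systems

Let $\dot x=(J-R)Hx+Bu+d$ and $y=B^\top Hx$, where $H,R\succ0$, $J=-J^\top$, $B$ has full column rank, and $d$ is constant. Take $S=\dot x^\top H\dot x/2$ and $W=\dot x^\top HRH\dot x$.

Then (K1) holds whenever $R\succeq cBB^\top$, and (K2) holds because $(J-R)H$ is invertible. The linear part $B^\top(R-J)^{-1}B$ of $g$ has a positive definite symmetric part, which gives (K3). Hence (8) with the ramp hold achieves consensus for the actual plant whenever $R\succ(\gamma\delta\lambda/2)BB^\top$.

## VI. Examples

### A. Common Holds

The table applies Theorems 4.1, 5.1, and 5.2. Formulas for $\psi$ refer to $[0,1)$, with $\psi=1$ afterwards.

| Hold | Controller for all of $\mathcal K(c)$ | Margin for $\gamma\delta\lambda$ |
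|---|---|---|
| Zero-order, $\psi=1$ | none | $0$ |
| Linear extrapolation, $\psi=1+s$ | none | $0$ |
| $\psi=s^a$, $0<a\le1/2$ | none | $0$ |
| $\psi=s^a$, $a>1/2$, $a\neq1$ | exists | $0$ |
| Raised cosine, $\psi=(1-\cos\pi s)/2$ | exists | $0$ |
| Ramp | exists | $2c$ |
| Ramp delayed by $j$ periods | exists | $2c/(2j+1)$ |

For the last row, put $m_k=w(k+1)-w(k)$. The integral in (9) equals
$$\sum_k\big[m_k^2/2+m_k(m_{k-1}+\dots+m_{k-j})\big]\le(j+1/2)\|\dot w\|^2.$$
Long smoothed triangular pulses $w$ approach equality.

### B. Current Sharing for Buck Converters

Consider the network
$$L_f\dot I=-RI-V+u+V^*,\qquad C\dot V=I+DI_t-I_L(V),\qquad L_t\dot I_t=-D^\top V-R_tI_t,$$
with output $y=I$, incidence matrix $D$, constant $V^*$, and positive diagonal $L_f,R,C,L_t,R_t$. Assume that the loads $I_{L,i}(V_i)$ are $C^1$ with slopes bounded below by a positive constant. This excludes the constant power loads of [4].

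With $M=\operatorname{diag}\{L_f,C,L_t\}$ and $S=\dot x^\top M\dot x/2$, inequality (2) holds for
$$W=\dot I^\top R\dot I+\dot V^\top I_L'(V)\dot V+\dot I_t^\top R_t\dot I_t .$$
This gives (K1) with $c=\min_iR_i$. The map $x\mapsto-Mf(x,u)$ is strongly monotone with some modulus $\kappa>0$. It therefore has a unique zero $\bar x(u)$, and $|x-\bar x(u)|\le|M\dot x|/\kappa$, which gives (K2). Also,
$$(u-u')^\top(g(u)-g(u'))\ge\kappa|\bar x(u)-\bar x(u')|^2 .$$
Since $u=RI+V-V^*$ at equilibrium, $g$ is strongly monotone, and (K3) follows.

Thus (8) with the ramp hold achieves current sharing globally if $\gamma\delta\lambda<2\min_iR_i$. The inductances, capacitances, lines, and loads do not enter this bound.

## VII. Conclusion

For the class $\mathcal K(c)$, periodic sampling, and linear holds that settle in finite time, the hold decides whether Krasovskii passivity suffices for digital output consensus. Finite slew energy is necessary and sufficient for some causal controller to exist. Fixed-gain integral control needs ramp reproduction as well, and preservation of the passivity inequality needs a matching sampler. A global guarantee under a zero-order hold must therefore use more information about the plant. Finding the weakest information that suffices is a natural next problem.

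## Appendix I. Construction of Plants

Rescaling time by $\delta$ and replacing $S$ by $\delta S$ leaves $\mathcal K(c)$ unchanged. We therefore take $\delta=1$ in all proofs, writing $\gamma$ for $\gamma\delta$. We fix $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$.

**Lemma A.1.** Let $\theta\in\{0,1\}$ and $c_\theta=(1+\theta)c$. Let $a:\mathbb R\to\mathbb R^m$ and $\varepsilon:\mathbb R\to(0,\infty)$ be smooth, let $u$ be measurable and locally bounded, and let $y$ solve
$$\varepsilon\dot y+c_\theta y=u-a\tag{11}$$
on $[0,\infty)$. Define
$$P(t):=\int_0^t\Big[(\theta c+\dot\varepsilon/2)|\dot y|^2+\dot a^\top\dot y\Big]ds.$$
Suppose that one of the following holds:

- **(R1)** $P(t)\to\infty$.
- **(R2)** $\varepsilon$ is constant, $u,y,a$ are $\tau$-periodic, and $P(\tau)>0$.
- **(R3)** $\varepsilon$ is constant, and $a$ is constant for large $t$.

Then $(u,y)$ is an input-output trajectory of a smooth plant in $\mathcal K(c)$. Under (R2), the state is $\tau$-periodic. If $\theta=0$ and $\varepsilon$ is constant, the plant is input-affine and $\partial^2S/\partial u^2=I_m/\varepsilon$.

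*Proof:* The state is $(y,z,r)$, where $z$ is a clock and $r\in\mathbb R$ is an energy tank. Take smooth functions $\hat a$, $\hat\varepsilon>0$, $\kappa>0$, and $b\ge0$ of $z$, and a smooth vector field $G$. We require that $b$ be proper, $b(0)=0$, and $\nabla b(z)\ne0$ for $z\ne0$.

Let $\omega:\mathbb R\to[0,1]$ be smooth, vanish only at $0$, and equal $1$ for $|r|\ge1$. Then $\omega(r)/r$ is smooth and vanishes at $0$. Set
$$p:=\frac{u-c_\theta y-\hat a(z)}{\hat\varepsilon(z)},\qquad S:=\frac{\hat\varepsilon(z)}2|p|^2+b(z)+\frac{r^2}2,$$
$$\xi:=\Big(\frac{\partial S}{\partial z}\Big)^{\!\top}=\nabla b-\Big(\frac{\partial\hat a}{\partial z}\Big)^{\!\top}p-\frac{|p|^2}{2}\nabla\hat\varepsilon ,$$
and define the plant by
$$\dot y=p,\qquad \dot z=\omega G-(1-\omega)\xi,\qquad \dot r=\frac{\omega}{r}\big(\theta c|p|^2-\xi^\top G-\kappa\big).\tag{12}$$
We have $\partial S/\partial u=\dot y^\top$ and $\partial S/\partial y=-c_\theta p^\top$. Hence (2) holds with equality for
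$$W=(c_\theta-\omega\theta c)|p|^2+(1-\omega)|\xi|^2+\omega\kappa\ \ge\ c|\dot y|^2 .$$

Both $S$ and $W$ are continuous positive definite functions of $(p,z,r)$, and $S$ is proper in these variables. The point $(p,z,r)=0$ is an equilibrium, with $g(u)=(u-\hat a(0))/c_\theta$. The difference $y-g(u)$ is a continuous function of $(p,z,r)$ that vanishes at the origin. These facts give strictness and (K1)–(K3). If $\theta=0$ and $\hat\varepsilon$ is constant, (12) is affine in $u$.

While $r\ge1$, the clock obeys $\dot z=G(z)$. If $\hat a(z(t))=a(t)$ and $\hat\varepsilon(z(t))=\varepsilon(t)$, then (12) reduces to (11) and
$$\tfrac12r(t)^2=\tfrac12r(0)^2+P(t)-b(z(t))+b(z(0))-\int_0^t\kappa(z(s))\,ds.\tag{13}$$

Under (R1), take $z\in\mathbb R$, $G=1$, $z(0)=0$, $\hat a=a$, $\hat\varepsilon=\varepsilon$, and $\kappa=1/(1+z^2)$. Choose $b$ growing so slowly that $P(t)-b(t)$ is bounded below for $t\ge0$. For large $r(0)$, (13) keeps $r\ge1$ forever.

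Under (R2), take $z\in\mathbb R^2$, let $G$ be the rotation with period $\tau$, and start on the unit circle. Let $\hat a$ be a smooth extension of $a$ from that circle, and put $\hat\varepsilon=\varepsilon$, $b=|z|^2/2$, and $\kappa=P(\tau)/\tau$. Then (13) is periodic, and $r\ge1$ for large $r(0)$.

Under (R3), take $z\in\mathbb R$, $G=-z$, $z(0)=1$, $b=z^2/2$, $\kappa=1$, and $\hat\varepsilon=\varepsilon$. Put $\hat a(z)=a(-\log z)$ for $z>0$, extended by its limiting constant to $z\le0$. For large $r(0)$, we have $r\ge1$ until $a$ has become constant. Afterwards $\xi=z$, so $\dot z=-z$ regardless of $r$, and the solution continues for all time. ∎

**Lemma A.2.** Let $u$ be bounded and measurable and $w$ smooth, both with integer period $K$, and suppose that
$$-\int_0^Ku^\top\ddot w\,dt>c\int_0^K|\dot w|^2dt.\tag{14}$$
For each $\eta>0$, some smooth input-affine plant in $\mathcal K(c)$ has a $K$-periodic solution with input $u$ such that $|y-w|\le\eta$ and $y(k)=w(k)$ for all integers $k$.

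*Proof:* Take $\theta=0$ and a constant $\varepsilon$. Let $y^\circ$ be the periodic solution of $\varepsilon\dot y^\circ+cy^\circ=u$. Since $|y^\circ|\le\sup|u|/c$, both $\dot y^\circ$ and $y^\circ-y^\circ(0)$ are uniformly $O(1/\varepsilon)$. Put
$$w_\varepsilon:=w-y^\circ(0)-\sum_k\big(y^\circ(k)-y^\circ(0)\big)\phi(\cdot-k).$$
Then $y:=y^\circ+w_\varepsilon$ solves (11) with $a:=-\varepsilon\dot w_\varepsilon-cw_\varepsilon$. It agrees with $w$ at the integers and tends to $w$ uniformly as $\varepsilon\to\infty$. Moreover,
$$P(K)=-\int_0^K\ddot w_\varepsilon^\top(u-cy^\circ)\,dt-c\int_0^K\dot w_\varepsilon^\top(\dot y^\circ+\dot w_\varepsilon)\,dt$$
tends to the difference of the two sides of (14). So (R2) holds for large $\varepsilon$. ∎

## Appendix II. Convergence Lemmas

In this appendix the plant belongs to $\mathcal K(c)$. For absolutely continuous $u$, (2) and (K1) give
$$\dot S\le|\dot u|^2/(4c).\tag{15}$$
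By (K2), a solution cannot escape while $S$ and $u$ are bounded.

**Lemma A.3.** For all $u,u'$,
$$(u'-u)^\top(g(u')-g(u))\ge c|g(u')-g(u)|^2 .$$
In particular, $g$ is monotone and Lipschitz with constant $1/c$.

*Proof:* Start at $\bar x(u)$, and move the input linearly to $u'$ in time $\tau$. By (15), the final storage is at most $|u'-u|^2/(4c\tau)$. By (K2), the final output $y_\tau$ tends to $g(u')$ as $\tau\to\infty$. Integrating (2) and using the Cauchy–Schwarz inequality gives
$$0\le(u'-u)^\top(y_\tau-g(u))-c|y_\tau-g(u)|^2 .$$
Let $\tau\to\infty$. ∎

**Lemma A.4.** Suppose that $S$ is bounded, $\int_0^\infty W\,dt<\infty$, and $\sup_t\int_t^{t+\tau}|\dot u|^2ds\to0$ as $\tau\to0$. Then $S\to0$, and hence $x-\bar x(u)\to0$ and $y-g(u)\to0$.

*Proof:* Suppose that $S(t_j)\ge2\eta>0$ with $t_j\to\infty$. By (15), $S\ge\eta$ on $[t_j-\tau,t_j]$ for a fixed $\tau>0$. On these intervals $W\ge\min_{[\eta,\sup S]}\alpha>0$, contradicting integrability. ∎

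The hypothesis on $\dot u$ holds for (3) whenever the hold has finite slew energy and $d_k$ is bounded.

**Lemma A.5.** Let $U_k\in\operatorname{im}E$ satisfy $U_{k+1}=U_k-\gamma_kL(g(U_k)+e_k)$ for large $k$. Suppose that $e_k\to0$, $\gamma_k\ge0$, $\sum_k\gamma_k=\infty$, and $\limsup_k\gamma_k\lambda<2c$. Then $U_k\to u^*$.

*Proof:* Put $v_k=U_k-u^*$, $\tilde g(v)=g(u^*+v)-g(u^*)$, and $D_k=v_k^\top L^+v_k$. Since $Lg(u^*)=0$,
$$D_{k+1}-D_k\le-2\gamma_kv_k^\top(\tilde g(v_k)+e_k)+\gamma_k^2\lambda|\tilde g(v_k)+e_k|^2 .$$
By Lemma A.3, there are $\vartheta,C>0$ such that, for large $k$,
$$D_{k+1}-D_k\le\gamma_k\big[-\vartheta\,v_k^\top\tilde g(v_k)+C|e_k|(|v_k|+|e_k|)\big].$$

Fix $\rho>0$. By Lemma A.3 and (K3), $v^\top\tilde g(v)>0$ on the sphere $|v|=\rho$ in $\operatorname{im}E$. Compactness and monotonicity along rays give $\eta>0$ with $v^\top\tilde g(v)\ge\eta|v|$ for all $v\in\operatorname{im}E$ with $|v|\ge\rho$.

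Let $\lambda^+$ be the largest eigenvalue of $L^+$. For large $k$ there are two cases:

- If $|v_k|\ge\rho$, then $D_{k+1}\le D_k-\gamma_k\vartheta\eta\rho/2$.
- If $|v_k|<\rho$, then $D_{k+1}\le2\lambda^+\rho^2$.

Since $\sum_k\gamma_k=\infty$, the second case must occur. From then on $D_k\le2\lambda^+\rho^2$. As $\rho$ is arbitrary, $v_k\to0$. ∎

These lemmas also justify the continuous-time claim in Section II-B. Under $\dot u=-\gamma Ly$, the derivative of $S+\gamma|E^\top y|^2/2$ is at most $-W$. Hence $\dot u$ is bounded, $\dot y\in L^2$, and Lemma A.4 applies. Lemma A.5 then applies to $U_k=u(k\tau)$ for small $\tau$.

## Appendix III. Proofs of Theorems in Section III

### A. Proof of Theorem 3.2

By Fubini's theorem,
$$y_{k+1}-y_k=\int\chi(t-k)\dot y(t)\,dt.\tag{16}$$
If (4) holds, then $\dot u=\sum_kd_k\chi(\cdot-k)$, so
$$\sum_kd_k^\top(y_{k+1}-y_k)=\int\dot u^\top\dot y\,dt .$$
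This identity holds over a period in the periodic case, and over $[0,\infty)$ when finitely many $d_k$ are nonzero. Together with (2), it gives preservation and (5).

Suppose that (4) fails. The compactly supported distributions $\psi'$ and $\chi$ are then distinct. Both have total mass one, so they are linearly independent. Hence some $v\in C_c^\infty(\mathbb R)$ satisfies $\langle\psi',v\rangle>0>\langle\chi,v\rangle$. After scaling $v$ down, we also have $\langle\psi',v\rangle>c\|v\|^2$.

Choose an integer $K$ such that $(-K/2,K/2)$ contains the supports of $\psi'$, $\chi$, and $v$. Set $d_{jK}=(-1)^j\nu$ for $j\ge0$, and $d_k=0$ otherwise. Let $w$ be a primitive of $\nu\sum_{j\in\mathbb Z}(-1)^jv(\cdot-jK)$. Both $u$ and $w$ have period $2K$, and the two sides of (14) over this period are $2\langle\psi',v\rangle$ and $2c\|v\|^2$.

By (16), the discrete supply computed with output $w$ is $2\langle\chi,v\rangle<0$ per period. Since $q$ is a finite measure, it stays negative for outputs uniformly close to $w$. Lemma A.2 provides the plant. ∎

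### B. Proof of Theorem 3.3

Choose successive disjoint bounded open intervals $I_j\subset(0,\infty)$, $j\ge1$, with $u\notin H^1(I_j)$ and right endpoints $\tau_j\to\infty$. Choose smooth compactly supported functions $\phi_k$, with locally finite supports, such that $\phi_k(t_k)=1$ and $\phi_k(t_l)=0$ for $l\ne k$.

We use Lemma A.1 with $\theta=1$. For any smooth $\varepsilon$ with $0<\varepsilon\le1$ and $|\dot\varepsilon|\le c$, let
$$\varepsilon\dot y^\circ+2cy^\circ=u,\qquad y^\circ(0)=0,\qquad w:=\sum_k\big(y_k-y^\circ(t_k)\big)\phi_k .$$
Then $y:=y^\circ+w$ solves (11) with $a:=-\varepsilon\dot w-2cw$, and $y(t_k)=y_k$. Substitution gives
$$\dot P=(c+\dot\varepsilon/2)\big(|\dot y^\circ|^2-|\dot w|^2\big)-\ddot w^\top(u-2cy^\circ+\varepsilon\dot w).$$
By variation of constants, $|y^\circ(t)|\le\sup_{[0,t]}|u|/(2c)$. Thus $y^\circ$, $\dot w$, and $\ddot w$ have local bounds independent of $\varepsilon$. Consequently,
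$$\dot P\ge\frac c2|\dot y^\circ|^2-C(t),\tag{17}$$
where $C\ge0$ is locally bounded and independent of $\varepsilon$.

We claim that $\int_{I_j}|\dot y^\circ|^2dt\to\infty$ as $\sup_{I_j}\varepsilon\to0$, uniformly over admissible $\varepsilon$. Otherwise, some sequence of such solutions $y^\circ$ is bounded in $H^1(I_j)$. Along it, $2cy^\circ=u-\varepsilon\dot y^\circ\to u$ in $L^2(I_j)$. Weak compactness gives $u\in H^1(I_j)$, a contradiction.

Hence there is $\varepsilon_j>0$ such that $\varepsilon\le\varepsilon_j$ on $I_j$ implies
$$\frac c2\int_{I_j}|\dot y^\circ|^2dt\ge1+\int_{\tau_j}^{\tau_{j+1}}C\,dt .$$
Choose one admissible nonincreasing $\varepsilon$ satisfying all these bounds, for example by smoothly interpolating sufficiently small positive values at the integers. By (17), $P(t)\ge j-\int_0^{\tau_1}C\,dt$ on $[\tau_j,\tau_{j+1}]$. Thus (R1) holds. ∎

## Appendix IV. Proofs of Theorems in Section IV

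### A. Proof of Theorem 4.1

**(a)** We have $|d_k|\le\sqrt\lambda/(k+1)$, so
$$\int|\dot u|^2dt\le N\|\psi'\|^2\sum_k|d_k|^2<\infty .$$
By (2) and (K1), $\dot S\le-W/2+|\dot u|^2/(2c)$. Therefore $S$ is bounded, the solution is global, and $W$ is integrable. Lemma A.4 gives $y-g(u)\to0$.

Since $d_k\to0$, we have $\sup_{[k,k+1]}|u-u_k|\to0$. As $g$ is Lipschitz, $e_k:=y(k)-g(u_k)\to0$. Also $|u_k|=O(\log k)$, and hence $|y(k)|=O(\log k)$. The gains
$$\gamma_k=\frac1{(k+1)(1+|E^\top y(k)|)}$$
therefore tend to zero and have a divergent sum. Lemma A.5 gives $u_k\to u^*$, and the conclusion follows from Lemma A.4.

**(b)** Fix a controller. Each sequence $(y_k)$ fed to it determines an input $u$. Call a finite record $(y_0,\dots,y_l)$ *smoothing* if every continuation produces $u\in H^1_{\rm loc}(l,\infty)$.

*Case 1: no record is smoothing.* Any record ending at time $l$ then has a finite extension that forces $u\notin H^1(I)$ on some bounded interval $I\subset(l,\infty)$. Append the entry $\nu$, and repeat. The resulting sequence has $y_k=\nu$ infinitely often, and its input satisfies the hypothesis of Theorem 3.3. That theorem gives a plant that answers this input with these samples. By causality and uniqueness of solutions, this is a closed-loop solution. Since $E^\top\nu\neq0$, consensus fails.

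*Case 2: some record $(y_0,\dots,y_l)$ is smoothing.* We claim that all its continuations produce the same input. The difference of two such inputs vanishes before time $l+1$ and belongs to $H^1_{\rm loc}(l,\infty)$. It therefore belongs to $H^1_{\rm loc}(\mathbb R)$.

If the increments differ, then shifting time and taking a component gives
$$\sum_{i\ge0}b_i\psi(\cdot-i)\in H^1_{\rm loc}(\mathbb R),\qquad b_0\ne0.$$
Solving for the first term shows that $\psi\in H^1_{\rm loc}(-\infty,j)$ implies $\psi\in H^1_{\rm loc}(-\infty,j+1)$. Induction from $j=0$ gives finite slew energy, a contradiction. This proves the claim.

For $\kappa=1/(c(l+1))$ and $\bar d\in\{0,\nu\}$, consider the linear plants
$$\dot x_i=i\big(\kappa(u+\bar d)-x_i\big),\quad i=1,\dots,l+1,\qquad y=\sum_ix_i .$$
They belong to $\mathcal K(c)$, with $S=\sum_i|\dot x_i|^2/(2\kappa i)$ and $W=\sum_i|\dot x_i|^2/\kappa$.

The Vandermonde matrix $(e^{-ik})$ is invertible, so each plant has an initial state that reproduces $(y_0,\dots,y_l)$. By the claim, both plants receive the same input in closed loop. The difference of their outputs tends to $\nu/c$, so consensus fails for at least one of them. ∎

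### B. Proof of Theorem 4.2

Take $\theta=0$, and let $\varepsilon$ be the constant $\ell$ after rescaling time. Suppose, for a contradiction, that $E^\top y(k)\to0$ along every global closed-loop solution of every plant of the stated type.

Connect the controller to (11), with $y(0)=0$ and $a$ parallel to $\nu$. Only components along $\nu$ enter $P$, and we write $u,y,a,d_k$ for these components. The quantity $\varepsilon\dot y$ jumps by $d_k$ at time $k$, and obeys $\varepsilon\ddot y=-c\dot y-\dot a$ between jumps. Thus $|\varepsilon\dot y|$ grows by at most the total variation of $u$ plus that of $a$, and
$$P(t)=\text{const}-\frac\varepsilon2\dot y(t)^2-c\int_0^t\dot y^2ds+\sum_{0<k\le t}d_k\frac{\dot y(k^-)+\dot y(k^+)}2.\tag{18}$$

*Step 1: settling.* If $a$ is eventually constant, (R3) and our supposition give $y(k)\to0$. For large $k$,
$$y(k+1)=e^{-c/\varepsilon}y(k)+(1-e^{-c/\varepsilon})\big(u(k^+)-a\big)/c .$$
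Hence $u-a$, $y$, and $\dot y$ all tend to zero.

*Step 2: forcing the controller to move.* Fix a smooth monotone transition from $0$ to $1$ on $[0,1]$ that is constant near both ends. Let $a^\circ$ start at $0$ and switch alternately to $1$ and $0$, with this profile, during intervals $[k_j,k_j+1]$. Denote the resulting output by $y^\circ$.

By Step 1 and causality, we can choose the integers $k_j>k_{j-1}+1$ recursively so that $|y^\circ|$, $|u-a^\circ|$, and $|\varepsilon\dot y^\circ|$ are at most $\eta$ at time $k_j^+$. The input is constant during each switch. For a small fixed $\eta\le1/4$, the samples $|y^\circ(k_j+1)|$ are therefore bounded away from zero.

During a switch, $|\varepsilon\dot y^\circ|\le2$, so $P$ falls by at most $2/\varepsilon$. Between switches, $P$ is constant.

We also have $|u(k_{j+1}^+)-u(k_j^+)|\ge1/2$. Let $l_j\le k_{j+1}$ be the first index with
$$\sum_{k_j<k\le l_j}|d_k|\ge1/2,$$
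and call the indices in this sum *selected*. Then $|\varepsilon\dot y^\circ|\le\eta+1+1/2\le2$ on $(k_j,l_j)$.

*Step 3: collecting storage.* Let $A=4/\varepsilon+2$. For each selected $k$, choose a smooth $\varphi_k$, supported in a short interval around $k$ on which $a^\circ$ is constant, with
$$\varphi_k(k)=0,\qquad\dot\varphi_k(k)=A\operatorname{sgn}d_k,\qquad|\dot\varphi_k|\le A .$$
Put $\varphi=\sum_k\varphi_k$, $y=y^\circ+\varphi$, and $a=a^\circ-\varepsilon\dot\varphi-c\varphi$. Equation (11) still holds. The samples are unchanged, and hence so is the input.

By (18), the change in $P(t)$ is
$$A\sum_{\text{selected }k\le t}|d_k|-\varepsilon\dot y^\circ\dot\varphi-\frac\varepsilon2\dot\varphi^2-c\int_0^t(2\dot y^\circ\dot\varphi+\dot\varphi^2)\,ds .$$
Choose the supports so short that the last term is bounded in absolute value by one for all $t$.

On the support of $\varphi_k$, the two middle terms sum to at least $-2A-\varepsilon A^2/2$ before time $k$. After time $k$, this bound is lowered by at most $A|d_k|$, which the first sum has just gained.

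Each completed stage thus contributes at least $A/2-2/\varepsilon=1$ to $P$, and the loss within a stage is uniformly bounded. So $P(t)\to\infty$. By (R1), a plant of the stated type has this closed-loop solution, along which $y(k_j+1)\not\to0$. This is the desired contradiction. ∎

## Appendix V. Proofs of Theorems in Section V

### A. Proof of Theorem 5.1

*Necessity.* Suppose that $\mu(\psi)<\infty$. Let $\varphi\in C_c^\infty$ vanish at the integers, with $\|\dot\varphi\|\le1$. Testing (9) with $w=\phi\pm\varphi$ gives a uniform bound on $|\int\psi\ddot\varphi\,dt|$.

For a general $\varphi$ supported in a fixed bounded interval $I$, subtract $\sum_k\varphi(k)\phi(\cdot-k)$. Its finitely many coefficients are $O(\|\dot\varphi\|)$, so $|\int\psi\ddot\varphi\,dt|\le C_I\|\dot\varphi\|$. By the Riesz representation theorem, $\psi'\in L^2(I)$. The hold therefore has finite slew energy, and the integral in (9) equals
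$$-\int\dot w(t)\sum_kw(k)\psi'(t-k)\,dt.\tag{19}$$

The function $\Pi=\sum_k\psi'(\cdot-k)$ has period one and mean one. If it is not constant, choose $\varphi\in C_c^\infty(0,1)$ with $\int\Pi\dot\varphi\,dt=-1$. Take a function equal to $1$ on $[0,K]$, with fixed smooth transitions to zero on $[-1,0]$ and $[K,K+1]$, and add $K^{-1/2}\sum_{j=N}^{K-1}\varphi(\cdot-j)$. For this $w$, the norm $\|\dot w\|$ stays bounded as $K\to\infty$, while (19) equals $\sqrt K+O(1)$. This contradiction proves (10).

*Sufficiency.* Assume finite slew energy and (10). Define the causal operator
$$(Tv)(t):=\sum_{k\in\mathbb Z}\psi'(t-k)\int_k^tv(s)\,ds .$$
We have
$$|Tv(t)|\le\sqrt N\,\|v\|_{L^2(t-N,t)}\sum_k|\psi'(t-k)| .$$
The last sum is periodic and locally square integrable, so $T$ is bounded on $L^2(\mathbb R)$. By (10),
$$\sum_kw(k)\psi'(\cdot-k)=w-T\dot w.\tag{20}$$
Hence (19) equals $\langle\dot w,T\dot w\rangle$. Derivatives of test functions are dense in $L^2(\mathbb R)$, so
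$$\mu(\psi)=\sup_{\|v\|=1}\langle v,Tv\rangle<\infty.\tag{21}$$

*The optimal hold.* We may assume $\mu(\psi)<\infty$. Let $v$ be the indicator of $[0,1]$. By (10), $Tv(t)=t$ on $(0,1)$, so $\mu(\psi)\ge1/2$.

If equality holds, $v$ attains the supremum in (21), and therefore $(T+T^*)v=v$. Causality gives $T^*v=0$ for $t>1$. Thus
$$Tv(t)=\sum_{j\ge0}\psi'(t+j)=0\quad\text{for almost all }t>1 .$$
Subtracting the same identity at $t+1$ gives $\psi'=0$ on $(1,\infty)$. Then (10) gives $\psi'=1$ on $(0,1)$.

Conversely, for the ramp hold,
$$\langle v,Tv\rangle=\frac12\sum_k\Big(\int_k^{k+1}v\,dt\Big)^2\le\frac12\|v\|^2 .\qquad∎$$

### B. Proof of Theorem 5.2

**(a)** By Theorem 5.1, the hold has finite slew energy, (10) holds, and $\gamma\lambda<2c$. Extend $y$ by $y(0)$ to negative times. Identity (20), applied to $y$, gives
$$\dot u=-\gamma L(y-T\dot y)+\rho,\qquad\rho:=\gamma Ly(0)\sum_{k<0}\psi'(\cdot-k)\in L^2(0,\infty).$$
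Put $Q=|E^\top y|^2/2$ and $Y(t)=\int_0^t|\dot y|^2ds$. Apply (21) to the components of $E^\top\dot y$ truncated at time $t$. Causality of $T$ and (2) give
$$S(t)+\gamma Q(t)+\int_0^tW\,ds\le S(0)+\gamma Q(0)+\gamma\lambda\mu(\psi)Y(t)+\|\rho\|_{L^2(0,\infty)}\sqrt{Y(t)} .$$
Since $cY\le\int_0^tW\,ds$ and $\gamma\lambda\mu(\psi)<c$, the quantities $S$, $Q$, $Y$, and $\int_0^tW\,ds$ are bounded. So the solution is global, $d_k$ is bounded, and Lemma A.4 gives $y-g(u)\to0$.

For $U_k:=u(k)$ and $k\ge N$,
$$U_{k+1}-U_k=-\gamma L\sum_{j=0}^{N-1}\big(\psi(j+1)-\psi(j)\big)y(k-j).$$
The weights sum to one, and $y(k-j)-y(k)\to0$ because $\dot y\in L^2$. The right side is therefore $-\gamma L(g(U_k)+e_k)$ with $e_k\to0$. Lemma A.5 gives $U_k\to u^*$. It follows that $d_k\to0$, $u(t)\to u^*$, and $x(t)\to\bar x(u^*)$.

**(b)** Choose $w_0\in C_c^\infty$ whose ratio in (9) exceeds $c/(\gamma\lambda)$. Its samples cannot all vanish. After an integer shift, its support lies in $(0,K-N)$ for some integer $K$.

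Let $w$ be the $2K$-periodic extension of $\nu\big(w_0(t)-w_0(t-K)\big)$ from $[0,2K]$. Feed the samples $w(k)$ to (8). The increments sum to zero over each period, and the hold settles before the period ends, so $u$ is $2K$-periodic. Moreover,
$$-\int_0^{2K}u^\top\ddot w\,dt=2\gamma\lambda\int\ddot w_0(t)\sum_kw_0(k)\psi(t-k)\,dt>c\int_0^{2K}|\dot w|^2dt .$$
Lemma A.2 gives a plant with a periodic response to $u$ whose samples are exactly $w(k)$. This is the required closed-loop solution. ∎
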